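# The ZO–FO Gap Is a Relative Entropy: Matching Gradient Methods in Distribution from a Gaussian Start

Claude

*Autonomous unpublished manuscript*

## Abstract

How many function values does a zeroth-order (ZO) algorithm need in order to do what a given first-order (FO) method does on a given objective? We study Lipschitz objectives with Lipschitz gradients, convex or not. The FO method has prescribed coefficients, as gradient descent, heavy ball and Nesterov's method do, and runs for finitely many steps from an isotropic Gaussian initialisation. The task is to reproduce the distribution of each iterate in 1-Wasserstein distance, without knowing the orientation of the objective.

We prove that, for every individual objective, the optimal number of queries is determined by the smoothed relative entropy of the FO iterates with respect to the initialisation. The two quantities agree up to a logarithm, a constant-factor change of accuracy, and constants independent of the dimension. The ZO–FO gap is therefore dimension-free if and only if this entropy is bounded at every accuracy. The lower bound covers all adaptive algorithms with exact function values. The upper bound is attained by a rescaled two-point method that keeps one bit per direction. Its constants are polynomial for gradient descent on convex objectives, and much larger in general.

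## 1 Introduction

Consider an FO method applied to

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

and suppose that only values of $f$ are available. Coordinate differences imitate the method with about $n$ evaluations per step. Our aim is to determine, objective by objective, what replaces this factor $n$.

*Motivation:* ZO methods can train models with far more parameters than the number of queries they make [3]. Farzin, Braun and Shames [1] observe that ZO versions of gradient descent (GD), heavy ball (HB) and Nesterov's accelerated gradient (NAG) follow the FO loss curves on a neural network. For GD they find almost no deterioration as the width grows. They propose to transfer FO guarantees by treating a ZO method as a perturbed FO system and applying input-to-state stability (ISS).

*The dimension-dependence gap:* The estimates of [1] concern the mean iterate and use strong convexity, possibly created by regularisation. Their error radius contains the variance of the Gaussian oracle, which equals $(n+1)\|\nabla f\|^2$ already for linear $f$. They leave open when the actual output of a ZO algorithm can behave like the FO output at a dimension-free cost.

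We compare the outputs in the Wasserstein distance $W_1$ of the unnormalised Euclidean norm. Accuracy $\delta$ then controls the mean, the expected loss and the expectation of every other Lipschitz statistic simultaneously.

*Related work:* The classical Gaussian smoothing analysis loses a factor $n$ [2]. This factor can be replaced by an effective rank or a trace norm of the Hessian [3, 4]. Akiyama [5] needs only a pointwise trace-norm bound. Peng, Tang and Jia [6] prove matching worst-case bounds for a class with bounded curvature trace. Lower bounds for convex classes with exact values appear in [7, 8], and kernel descriptions of ZO training in [9, 10]. Dimension-free sampling from function values is known when the density relative to a Gaussian can itself be queried [11, 12]. The density of an FO iterate is not available in this way. We know of no earlier condition that is both necessary and sufficient for individual objectives. Appendix A gives a comparison and credits the techniques we use.

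*Contributions:* Throughout, $f$ is Lipschitz and smooth, the horizon is finite and the initialisation is Gaussian. For each FO iterate, take the least relative entropy, with respect to the initialisation, of a law within $W_1$-distance $\delta$ of its law. Let $H_\delta$ be the maximum over the iterates.

(i) For GD, we prove an ISS estimate between the ZO and FO distributions in which $H_\delta$ takes the place of $n$ (Theorem 1).

(ii) For every method with prescribed coefficients, including HB and NAG, the query cost is at most linear in this entropy (Theorem 2). No convexity or small-step condition is needed. The constant is dimension-free but very large.

(iii) Every adaptive algorithm that handles all rotations of $f$ needs a number of queries nearly linear in the entropy (Theorem 3). With the method, initial variance, Lipschitz constants and accuracy fixed, the optimal query count $N_\delta$ satisfies

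$$\frac{H_{8\delta}}{\log(2+H_{8\delta})}\ \lesssim\ 1+N_\delta\ \lesssim\ 1+H_{c\delta},$$

with constants independent of $n$ and $f$ (Theorem 4). Thus, whenever any such algorithm closes the gap at every accuracy, a two-point method does too.

(iv) No property of $f$ alone, such as a Hessian norm, decides the question for all step sizes. We give one objective on which matching a fixed number of GD steps takes $O(1)$ queries at one step size and $\Omega(n/\log n)$ at another (Proposition 2).

*Outline:* Section 2 sets up the model, Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The law of $X$ is $\mathcal L(X)$, and $\mathrm{KL}$ is relative entropy. The distance $W_p$ is the infimum of $(E\|X-Y\|^p)^{1/p}$ over couplings. From here on, $c$ and $C$ denote positive absolute constants that may change between lines.

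## 2 Preliminaries

### 2.1 Dynamical systems and perturbations

The following assumption is in force throughout.

**Assumption 1.** We have $n\ge3$, $\|\nabla f\|\le G$ on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz.

An FO method with horizon $K\ge1$ is a recursion

$$x_k=x_0-\sum_{j<k}a_{kj}\nabla f(x_j),\quad 0\le k\le K,\qquad x_0\sim\gamma:=\mathcal N(0,s^2I),\tag{2}$$

with $s>0$ and prescribed coefficients $|a_{kj}|\le h$.

GD has $a_{kj}=h$. HB, started at rest with step $h_1$ and momentum $h_2\in[0,1)$, has $a_{kj}=h_1\sum_{i=0}^{k-j-1}h_2^i$. The look-ahead points of NAG have $a_{kj}=h_1\sum_{i=0}^{k-j}h_2^i$. In both cases one can take $h=h_1/(1-h_2)$.

Put

$$\pi_k=\mathcal L(x_k),\qquad \Delta_k=x_k-x_0,\qquad D=KhG,\qquad \Lambda=(1+hL)^K .$$

Then $\|\Delta_k\|\le D$. The number $\Lambda$ is a finite-horizon ISS gain.

**Lemma 1.** If $q\ge0$ and $e_k\le q+hL\sum_{j<k}e_j$ for $0\le k\le K$, then $e_k\le\Lambda q$. As functions of $x_0$, the iterate $x_k$ is $\Lambda$-Lipschitz and $\Delta_k$ is $(\Lambda-1)$-Lipschitz.

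### 2.2 Query complexity and entropy

For orthogonal $Q$, the $k$-th iterate on $f\circ Q$ has the law of $Q^\top x_k$. The FO method is indifferent to the choice of basis, and we ask the same guarantee of a ZO algorithm.

**Definition 1.** $N_\delta$ is the least $N$ with the following property. For each $k\le K$ there is a randomised algorithm, making at most $N$ adaptive exact evaluations, whose output $y$ on the objective $f\circ Q$ satisfies

$$W_1(\mathcal L(Qy),\pi_k)\le\delta\qquad\text{for every orthogonal }Q.$$

Algorithms are measurable and may depend on $f$, $k$ and all parameters. Only $Q$ is hidden from them.

**Definition 2.** For $\delta>0$, the smoothed entropy and the entropic dimension are

$$H_\delta=\max_{k\le K}\ \min\{\mathrm{KL}(\pi\,\|\,\gamma):W_1(\pi,\pi_k)\le\delta\},\qquad d_\delta=1+\frac{D^2}{s^2}+H_\delta .$$

The minimum is finite, as one sees by convolving $\pi_k$ with a small Gaussian. It is attained because $\mathrm{KL}(\cdot\|\gamma)$ has weakly compact sublevel sets and $W_1$ is weakly lower semicontinuous. Rotating $f$ changes neither quantity.

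### 2.3 Gaussian smoothing

Let $f_\mu(x)=Ef(x+\mu u)$ with $u\sim\mathcal N(0,I)$. This function also satisfies Assumption 1. Fix $B\ge G$. At a point $z$, draw $u$ and compute

$$\lambda(u)=\frac{f(z+\mu u)-f(z-\mu u)}{2\mu}.$$

Let $\bar\lambda$ be $\lambda$ clipped to $[-B,B]$. Draw $S\in\{\pm1\}$ with $E[S\mid u]=\bar\lambda(u)/B$. The oracle $\hat g(z)$ is the average of $t$ independent copies of $BSu$. It is the usual central two-point oracle, with each difference quotient randomly rounded to one bit.

**Lemma 2.** Put $\sigma=B/\sqrt t$. On an extended probability space,

$$\hat g(z)=\nabla f_\mu(z)+\sigma\xi+b+e,$$

where $\xi\sim\mathcal N(0,I)$, $\|b\|\le2Ge^{-B^2/4G^2}$, $Ee=0$ and $E\|e\|^2\le2G^2/t$.

Only the isotropic term $\sigma\xi$ has a norm that grows with $n$. We let this term replace part of the randomness of the initialisation.

For $0<\mu\le s/2$, let $s_0^2=s^2-\mu^2$. The **ZO counterpart** of (2) is

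$$z_k=c_k\Big(z_0-\sum_{j<k}a_{kj}\hat g(z_j)\Big),\qquad c_k=\Big(1+\frac{\sigma^2}{s_0^2}\sum_{j<k}a_{kj}^2\Big)^{-1/2},\qquad z_0\sim\mathcal N(0,s_0^2I).\tag{3}$$

Its output at step $k$ is $z_k+\mu\zeta$, with a fresh $\zeta\sim\mathcal N(0,I)$. We denote the law of this output by $\nu_k$. A run uses $2Kt$ evaluations, and the method is rotation-equivariant in law.

The next lemma says that exchanging old randomness for new has little effect on a law of low entropy.

**Lemma 3.** Let $Y\sim\pi$ and $\xi\sim\mathcal N(0,I)$ be independent. For $m\in\mathbb R^n$, $v>0$ and $\theta\ge0$,

$$W_1\big(\pi,\ \mathcal L(m+(Y-m)\cos\theta+v\xi\sin\theta)\big)\le v\theta\sqrt{2\,\mathrm{KL}(\pi\,\|\,\mathcal N(m,v^2I))}.$$

## 3 ZO methods as FO methods in distribution

### 3.1 Gradient descent

Let $\rho$ be a Lipschitz constant of $x\mapsto x-h\nabla f(x)$, and let $\Gamma=\sum_{j=0}^K\rho^j$. One can always take $\rho=1+hL$. If $f$ is convex and $hL\le2$, one can take $\rho=1$.

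**Theorem 1.** For GD, every $\delta>0$ and every $k\le K$, the ZO counterpart satisfies

$$W_1(\nu_k,\pi_k)\le\Gamma\Big(2\delta+3hB\sqrt{d_\delta/t}+2hGe^{-B^2/4G^2}+(2+hL)\mu\sqrt n\Big).$$

The last term is a finite-difference error, and reducing it costs no queries. When $\rho=1$ and $\varepsilon\in(0,1]$, accuracy $\varepsilon D$ is therefore reached with

$$t=O\big(d_\delta\,\varepsilon^{-2}\log(2/\varepsilon)\big)\quad\text{directions per step},\qquad \delta=\frac{\varepsilon D}{8(K+1)}.$$

### 3.2 Heavy ball, Nesterov's method and general coefficients

With momentum, the law of the current iterate does not determine the law of the next one. We therefore pass through the FO method on the smoothed objective.

Let $x_k^\mu(z)$ be the iterate (2) for $f_\mu$, started at $z$. For independent $Z\sim\mathcal N(0,s_0^2I)$ and $\zeta\sim\mathcal N(0,I)$, put

$$\pi_k^\mu=\mathcal L\big(x_k^\mu(Z)+\mu\zeta\big).$$

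The ZO counterpart always follows this smoothed method at a dimension-free cost.

**Lemma 4.** If $\mu\le\min\{s,D\}/2$, then for every $k\le K$,

$$W_1(\nu_k,\pi_k^\mu)\le\Lambda D\Big(\frac{4\Lambda BD}{G\mu\sqrt{Kt}}+2e^{-B^2/4G^2}\Big).$$

The standard estimate $\|\nabla f_\mu-\nabla f\|\le L\mu\sqrt n$ would now require $\mu$ of order $n^{-1/2}$, which brings back the factor $n$. The main step is to show that $\mu$ of order $d_\delta^{-1/2}$ is enough.

**Lemma 5.** Let $\eta\in(0,1)$ and $d\ge d_{\eta D}$. Set

$$J=\lceil\eta^{-2}\rceil,\qquad \mu_i=\frac{D}{2\sqrt d}\Big(\frac{\eta^2}{\Lambda}\Big)^i.$$

Then, for every $k\le K$,

$$\frac1J\sum_{i=0}^{J-1}W_1(\pi_k^{\mu_i},\pi_k)\le9\Lambda\eta D.$$

**Theorem 2.** Consider any method (2). Let $\varepsilon\in(0,1]$, $\eta=\varepsilon/(18\Lambda)$ and $d\ge d_{\eta D}$. Run (3) with $\mu$ drawn uniformly from $\mu_0,\dots,\mu_{J-1}$ and with

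$$B=2G\sqrt{\log(8\Lambda/\varepsilon)},\qquad t=\lceil Md/K\rceil,\qquad M=(2\Lambda/\varepsilon)^{C\Lambda^2/\varepsilon^2}.$$

For every $k\le K$, the output law is within $W_1$-distance $\varepsilon D$ of $\pi_k$. In particular,

$$N_{\varepsilon D}\le2K+2M\,d_{\varepsilon D/(18\Lambda)}.$$

The algorithm uses no information about $f$ beyond $G$, $L$ and the bound $d$. If $K\ge Md$, it uses one direction per step.

### 3.3 Necessity of low entropy

**Theorem 3.** Consider any method (2). Let $0<\delta\le D$, $N=N_\delta$, and

$$\ell=\log\big(e+(N+1)(s+D)/\delta\big).$$

(i) We have $H_{8\delta}\le C\ell\,\big(N+\ell+D^2/s^2\big)$.

(ii) If some $\pi_k$ has $W_1$-distance at least $\kappa\ge12\delta$ from every rotation-invariant law, then

$$N+\ell\ge\frac{c\,\kappa^2}{s^2+D^2/n}.$$

An exact function value can carry arbitrarily many bits, so part (i) does not follow by counting information. The proof is geometric. It remains valid if a query at $x$ returns the whole vector $Qx$.

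Part (ii) accounts for the term $D^2/s^2$ in $d_\delta$. When $\kappa$ is comparable to $D$, it gives $N+\ell\gtrsim\min\{n,D^2/s^2\}$. In that case the classical factor $n$ returns as the initial variance tends to zero.

Together, Theorems 2 and 3 give the characterisation.

**Theorem 4.** Fix the method (2), the numbers $s,G,L$, and $\delta\in(0,D]$. There is a constant $C_*$, depending only on these, such that for every $n$ and every $f$ satisfying Assumption 1,

$$\frac{H_{8\delta}}{C_*\log(2+H_{8\delta})}\ \le\ 1+N_\delta\ \le\ C_*\big(1+H_{\delta/(18\Lambda)}\big).$$

Moreover, for any family of such objectives, in arbitrary dimensions, the following are equivalent.

(a) For every $\delta>0$, $N_\delta$ is bounded on the family.

(b) For every $\delta>0$, $H_\delta$ is bounded on the family.

(c) For every $\delta>0$, one choice of $B$, $t$ and a distribution for $\mu$ makes the ZO counterpart $\delta$-accurate in $W_1$, for every member of the family and every $k\le K$.

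## 4 Examples

### 4.1 Curvature bounds and a neural network

**Proposition 1.** Suppose that the Jacobian of $x_0\mapsto\Delta_k$ has Frobenius norm at most $F_0$ almost everywhere, for every $k\le K$. Then

$$H_\delta\le\frac{D^2}{2}\max\Big\{\frac1{s^2},\frac{F_0^2}{\delta^2}\Big\}.$$

If $f\in C^2$ and $\|\nabla^2f\|_F\le F$ everywhere, one can take $F_0=Kh\Lambda F$.

The trace norm dominates the Frobenius norm. Under Assumption 1, the condition of [5] is thus one way to obtain bounded entropy.

A smooth analogue of the experiment in [1] is the average logistic loss of the network

$$v\mapsto p^{-1/2}\sum_{l=1}^pb_l\tanh\langle w_l,v\rangle,$$

with fixed signs $b_l$, inputs $\|v\|\le1$ and trainable weights $w_l$. The network output has gradient norm at most $1$. Its Hessian has $p$ diagonal blocks, each of Frobenius norm at most $p^{-1/2}$. We may therefore take $G=1$ and $L=F=2$. The equivalent conditions of Theorem 4 hold uniformly in the width, the input dimension and the data set.

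### 4.2 One objective with two different gaps

Let $\psi$ be a $1$-periodic function with

$$\psi'(u)=\begin{cases}-2u,&0\le u\le1/3,\\4u-2,&1/3\le u\le2/3,\\2-2u,&2/3\le u\le1.\end{cases}$$

For $1\le m<n$, with superscripts denoting coordinates, define

$$f(x)=\frac1m\sum_{i=1}^m\psi\big(\sqrt m\,x^{(i)}\big)+\sqrt{1+(x^{(n)}-1)^2}.\tag{4}$$

Assumption 1 holds with $G=2$ and $L=4$. Almost everywhere, $m$ eigenvalues of the Hessian have modulus at least $2$.

**Proposition 2.** Run GD on (4) with $s=1$. Fix $K\ge1$ and $0<\delta\le1/960$. The following bounds hold with constants depending only on $K$ and $\delta$.

(i) If $h=1$, then $N_\delta=O(1)$, uniformly in $m$ and $n$.

(ii) If $h=1/4$, then $N_\delta=O(m)$ and $N_\delta=\Omega(m/\log m)$ as $m\to\infty$, uniformly in $n>m$.

Taking $m=n-1$ gives the separation announced in the introduction. Varying $m$ realises every intermediate polynomial order of the gap, up to a logarithm.

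## 5 Conclusion and future directions

For smooth Lipschitz objectives and a Gaussian start, the cost of matching an FO method in distribution is governed by the entropy that the method creates. Up to the factors in Theorem 4, no adaptive use of exact values improves on a one-bit two-point method.

The results concern the law of each iterate over a finite horizon. They do not match the joint law of the trajectory. The lower bound also does not exclude a cheaper algorithm that attains a good loss with a different output distribution.

We do not know whether the constant $M$ in Theorem 2 can be made polynomial in $\Lambda/\varepsilon$. Non-smooth objectives and coordinate-wise adaptive methods also remain open.

## References

[1] A. A. Farzin, P. Braun, I. Shames. From cursed to competitive: closing the ZO–FO gap via input-to-state stability. arXiv:2604.25372, 2026.

[2] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

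[3] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[4] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

[5] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

[6] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[7] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[8] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[9] C. Zhang et al. Model evolution under zeroth-order optimization: a neural tangent kernel perspective. arXiv:2603.21169, 2026.

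[10] Z. Li, B. Ying, Z. Liu, H. Yang. Learning dynamics of zeroth-order optimization: a kernel perspective. arXiv:2605.03373, 2026.

[11] S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 2013.

[12] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

[13] S. Livingstone, G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B*, 2022.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[15] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.

[16] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

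[17] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[18] G. Schechtman. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. *Lecture Notes in Math.* 1376, 1989.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[23] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

## Appendix A. Related work and basic facts

### A.1 Comparison with prior work

| Reference | Criterion | Quantity governing the gap | Converse |
|---|---|---|---|
| [2] | optimisation error | $n$ | none |
| [3, 4, 5] | optimisation error | Hessian effective rank or trace norm | not for individual objectives |
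| [6] | stationarity | curvature trace | worst case over a class |
| [1] | mean iterate | oracle variance | none |
| This paper | law of each iterate, from a Gaussian start | $H_\delta$ | every objective, with unknown orientation |

The criteria differ, and our theorems do not imply the long-horizon rates of [3–6].

Several techniques are borrowed.

- Choosing between $u$ and $-u$ with a biased coin is the mechanism of the Barker proposal [13]. The variance-preserving rescaling is familiar from the preconditioned Crank–Nicolson sampler [11].
- Lemma 3 uses the Maurey–Pisier rotation [14].
- Lemma 5 uses the energy-increment argument of regularity lemmas. Conditioning on a Brownian path to obtain nearly Gaussian pieces is in the spirit of Eldan [15].
- Lemma 6 is an instance of the martingale embedding method of [16].
- Theorem 3 uses the hidden Haar argument [17, Theorem 3.1] and Schechtman's increment estimate from his proof of Dvoretzky's theorem [18].

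### A.2 Basic facts

We use the following standard results [19–23], along with the chain rule and joint convexity of relative entropy.

**(F1)** $W_1(\pi,\nu)=\sup(E_\pi\varphi-E_\nu\varphi)$, over $1$-Lipschitz $\varphi$. Hence $W_1$ is jointly convex. Optimal couplings can be chosen measurably in a parameter.

**(F2)** Let $u\sim\mathcal N(0,I)$. If $g$ is real-valued and $a$-Lipschitz, then $P(|g(u)-Eg(u)|\ge v)\le2e^{-v^2/2a^2}$.

For vector-valued Lipschitz $g$,

$$E\|g(u)-Eg(u)\|^2\le E\|\nabla g(u)\|_F^2 .$$

If $u,u'$ are jointly Gaussian, each standard, with cross-covariance $I\cos\theta$, then

$$E\|g(u)-g(u')\|^2\le2(1-\cos\theta)E\|\nabla g(u)\|_F^2\le\theta^2E\|\nabla g(u)\|_F^2 .$$

The last two displays follow from the Hermite expansion.

**(F3)** Talagrand's inequality: $W_2^2(\pi,\mathcal N(0,I))\le2\,\mathrm{KL}(\pi\|\mathcal N(0,I))$.

**(F4)** If $E_\nu e^{aF}\le e^{a^2v^2/2}$ for all $a>0$, then $E_\pi F\le v\sqrt{2\,\mathrm{KL}(\pi\|\nu)}$.

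**(F5)** A $1$-Lipschitz function $g$ of a uniform point on the unit sphere of $\mathbb R^p$, $p\ge2$, satisfies $P(|g-Eg|\ge v)\le2e^{-cpv^2}$.

For $\eta\le1$, the unit sphere of $\mathbb R^m$ has an $\eta$-net with at most $(3/\eta)^m$ points.

If $P(|X_i|\ge v)\le2e^{-v^2/a^2}$ for $i\le q$, then $E\max_i|X_i|\le Ca\sqrt{\log 2q}$.

**(F6)** Clark–Ocone formula: if $\beta$ is a standard Brownian motion and $w$ is Lipschitz, then

$$w(\beta_1)=Ew(\beta_1)+\int_0^1E[\nabla w(\beta_1)\mid\beta_r]\,d\beta_r .$$

## Appendix B. Proofs for Section 2

**Proof of Lemma 1.** Induction gives $e_k\le(1+hL)^kq$. Applying this to the distance between two trajectories shows that $x_k$ is $(1+hL)^k$-Lipschitz. Therefore $\Delta_k$ has Lipschitz constant at most $hL\sum_{j<k}(1+hL)^j\le\Lambda-1$. ∎

**Proof of Lemma 2.** The function $\lambda$ is odd and $G$-Lipschitz, and $E[\lambda(u)u]=\nabla f_\mu(z)$. Since $\bar\lambda$ is also odd, $Su$ has density $1+\bar\lambda/B$ with respect to $\mathcal N(0,I)$. By (F2),

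$$\mathrm{KL}(\mathcal L(Su)\|\mathcal N(0,I))\le E\bar\lambda^2/B^2\le G^2/B^2 .$$

By (F3), we can couple $Su$ with a standard Gaussian $\xi'$ so that $E\|B(Su-\xi')\|^2\le2G^2$.

The mean of $B(Su-\xi')$ is $E[\bar\lambda u]=\nabla f_\mu(z)+b$, where $b=E[(\bar\lambda-\lambda)u]$. Bessel's inequality and (F2) give

$$\|b\|^2\le E(|\lambda|-B)_+^2\le\int_0^\infty4ve^{-(B+v)^2/2G^2}dv\le4G^2e^{-B^2/2G^2}.$$

Average $t$ independent copies of this coupling. The average of the vectors $B\xi'$ is $\sigma\xi$ with $\xi$ standard Gaussian. The centred remainder $e$ has second moment at most $2G^2/t$. ∎

Along a run of (3), we apply Lemma 2 conditionally on the past and write $\xi_j,b_j,e_j$ for its terms at step $j$. The $\xi_j$ are then independent standard Gaussians, independent of $z_0$, and $\xi_j$ is independent of $z_j$. The $e_j$ are martingale differences. We never need $e_j$ to be independent of $\xi_j$.

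**Proof of Lemma 3.** By translation and scaling, take $m=0$ and $v=1$. Let $\varphi$ be smooth and $1$-Lipschitz. Put $Y_r=Y\cos r+\xi\sin r$ and

$$F=\varphi(Y_\theta)-\varphi(Y_0)=\int_0^\theta\langle\nabla\varphi(Y_r),\dot Y_r\rangle\,dr .$$

If $Y$ is standard Gaussian, then $Y_r$ and $\dot Y_r$ are independent standard Gaussians for each $r$. Jensen's inequality in $r$ then gives $Ee^{aF}\le e^{a^2\theta^2/2}$.

Apply (F4) to the law of $(Y,\xi)$ with $Y\sim\pi$. It gives $EF\le\theta\sqrt{2\,\mathrm{KL}(\pi\|\mathcal N(0,I))}$. Approximation of Lipschitz functions by smooth ones and (F1) finish the proof. ∎

## Appendix C. Proofs for Section 3

Put $\omega=h\sigma\sqrt K=BD/(G\sqrt{Kt})$. We can write $c_k=\cos\alpha_k$, where

$$\tan\alpha_k=\frac{\sigma}{s_0}\Big(\sum_{j<k}a_{kj}^2\Big)^{1/2}.$$

Consequently,

$$1-c_k\le\alpha_k\le\omega/s_0,\qquad s_0\ge\tfrac{\sqrt3}{2}s\ge\mu,\qquad s-s_0\le\mu.\tag{5}$$

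### C.1 Proof of Theorem 1

Define $\theta_k\in[0,\pi/2)$ by $\cos\theta_k=c_{k+1}/c_k$. For GD, the formula for $c_k$ gives

$$s_0\sin\theta_k=c_{k+1}h\sigma,\qquad \theta_k\le\tan\theta_k\le h\sigma/s_0 .$$

From (3), $z_{k+1}=z_k\cos\theta_k-c_{k+1}h\hat g(z_k)$. By Lemma 2, this reads

$$z_{k+1}=\big(z_k-h\nabla f(z_k)\big)\cos\theta_k-s\xi_k\sin\theta_k+q_k,$$

where

$$q_k=(1-c_k)h\nabla f(z_k)\cos\theta_k-c_{k+1}h\big(\nabla f_\mu(z_k)-\nabla f(z_k)+b_k+e_k\big)+(s-s_0)\xi_k\sin\theta_k .$$

Using (5), $\|\nabla f_\mu-\nabla f\|\le L\mu\sqrt n$, $hG\sqrt K\le D$ and $G\le B$, we obtain

$$E\|q_k\|\le h\sigma\Big(\frac{2D}{\sqrt3\,s}+\sqrt2\Big)+2hGe^{-B^2/4G^2}+(1+hL)\mu\sqrt n .$$

Let $P_k$ be the Markov kernel $x\mapsto\mathcal N(x\cos\theta_k,s^2\sin^2\theta_k\,I)$. It does not increase $W_1$. Apply Lemma 3 to a law within $\delta$ of $\pi_{k+1}$ whose entropy is at most $H_\delta$. This gives

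$$W_1(\pi_{k+1}P_k,\pi_{k+1})\le2\delta+s\theta_k\sqrt{2H_\delta}\le2\delta+h\sigma\sqrt{8H_\delta/3}.$$

Let $w_k=W_1(\mathcal L(z_k),\pi_k)$. Since $\xi_k$ is independent of $z_k$, the triangle inequality yields

$$w_{k+1}\le\rho w_k+E\|q_k\|+W_1(\pi_{k+1}P_k,\pi_{k+1})\le\rho w_k+q,$$

where, by Cauchy–Schwarz, we may take

$$q=2\delta+3h\sigma\sqrt{d_\delta}+2hGe^{-B^2/4G^2}+(1+hL)\mu\sqrt n .$$

As $w_0\le\mu\sqrt n\le q$, we get $w_k\le\Gamma q$. The output noise $\mu\zeta$ adds at most $\mu\sqrt n$. ∎

### C.2 Proof of Lemma 4

We have $\nabla^2f_\mu(x)=\mu^{-1}E[\nabla f(x+\mu u)u^\top]$. Bessel's inequality, applied to each row, gives $\|\nabla^2f_\mu\|_F\le G/\mu$. By Lemma 1, the maps $g_j=\nabla f_\mu\circ x_j^\mu$ therefore satisfy

$$\|\nabla g_j\|_F\le\Lambda G/\mu .$$

Define

$$X_k=c_k\Big(z_0-\sigma\sum_{j<k}a_{kj}\xi_j\Big).$$

Each $X_k$ has law exactly $\mathcal N(0,s_0^2I)$. We compare $z_k$ with the FO iterate started at $X_k$.

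The vectors $X_0,\dots,X_K$ are jointly Gaussian, with cross-covariances that are multiples of $I$. In $L^2$, the angle between $X_k$ and $z_0$ is $\alpha_k$. By (5), the angle between $X_j$ and $X_k$ is thus at most $2\omega/s_0$. Now (F2) gives

$$E\|g_j(X_j)-g_j(X_k)\|\le2\omega\Lambda G/\mu.\tag{6}$$

By Lemma 2,

$$z_k=X_k-\sum_{j<k}a_{kj}\nabla f_\mu(z_j)+q_k,\qquad q_k=\sum_{j<k}a_{kj}\big[(1-c_k)\nabla f_\mu(z_j)-c_k(b_j+e_j)\big].$$

The $e_j$ are orthogonal in $L^2$. Using (5) and $\mu\le D/2$, we get

$$E\|q_k\|\le D\omega/s_0+2De^{-B^2/4G^2}+\sqrt2\,\omega\le2D\omega/\mu+2De^{-B^2/4G^2}.$$

Subtract the identity $x_k^\mu(X_k)=X_k-\sum_{j<k}a_{kj}g_j(X_k)$, and insert $g_j(X_j)$ in each summand. By (6), the errors $E_k=E\|z_k-x_k^\mu(X_k)\|$ satisfy

$$E_k\le hL\sum_{j<k}E_j+2\Lambda D\omega/\mu+E\|q_k\|.$$

Lemma 1 gives $E_k\le\Lambda D(4\Lambda\omega/\mu+2e^{-B^2/4G^2})$. Adding the same independent vector $\mu\zeta$ to $z_k$ and $x_k^\mu(X_k)$ gives a coupling of $\nu_k$ and $\pi_k^\mu$ with this cost. ∎

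### C.3 Proof of Lemma 5

We first show that a centred displacement with a small Lipschitz constant can be absorbed into Gaussian noise, even when its norm is large.

**Lemma 6.** Let $\zeta,\xi$ be independent standard Gaussians in $\mathbb R^n$. Let $w:\mathbb R^n\to\mathbb R^n$ be $b$-Lipschitz with $Ew(\zeta)=0$. For $a\ge0$ and $v>0$,

$$W_2\big(\mathcal L(a\zeta+w(\zeta)+v\xi),\ \mathcal L(a\zeta+v\xi)\big)\le\frac{2a+b}{v}\big(E\|w(\zeta)\|^2\big)^{1/2}.$$

*Proof.* Realise $\zeta=\beta_1$ and $\xi=\beta_1'$ using independent Brownian motions. By (F6), $w(\zeta)=\int_0^1A_r\,d\beta_r$, with $\|A_r\|\le b$ and $E\int_0^1\|A_r\|_F^2\,dr=E\|w(\zeta)\|^2$. Put

$$\Sigma_r=\big((aI+A_r)(aI+A_r)^\top+v^2I\big)^{1/2},\qquad \tau=\sqrt{a^2+v^2}.$$

By Lévy's characterisation, $d\tilde\beta=\Sigma^{-1}\big((aI+A)\,d\beta+v\,d\beta'\big)$ defines a standard Brownian motion. Moreover, $a\zeta+w(\zeta)+v\xi=\int_0^1\Sigma_r\,d\tilde\beta_r$.

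Diagonalising $\Sigma_r$ shows that

$$\|\Sigma_r-\tau I\|_F\le\frac{\|\Sigma_r^2-\tau^2I\|_F}{\tau}=\frac{\|a(A_r+A_r^\top)+A_rA_r^\top\|_F}{\tau}\le\frac{2a+b}{v}\|A_r\|_F .$$

The vector $\tau\tilde\beta_1$ has the law of $a\zeta+v\xi$. Itô's isometry bounds the cost of this coupling as claimed. ∎

We now prove Lemma 5. Write $H=H_{\eta D}$. Since $d\ge1+D^2/s^2+H$, each $\mu_i$ satisfies

$$\mu_i\le\min\{s,D\}/2,\qquad \mu_i^2(H+2)\le D^2/2.\tag{7}$$

**Step 1: energy across scales.** Let $\beta$ be a Brownian motion. Take $x_0=\beta_{s^2}$ and $Z_i=\beta_{s^2-\mu_i^2}$ for $0\le i\le J$. By the Markov property, $E[\nabla f(x_j)\mid Z_i]$ is a martingale in $i$. Hence the numbers

$$\mathcal E_i=\frac1K\sum_{j<K}E\big\|E[\nabla f(x_j)\mid Z_{i+1}]-E[\nabla f(x_j)\mid Z_i]\big\|^2$$

have sum at most $G^2$. By Cauchy–Schwarz,

$$\frac1J\sum_{i<J}Kh\sqrt{\mathcal E_i}\le D/\sqrt J\le\eta D.\tag{8}$$

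Fix $i<J$ and $k\le K$. Abbreviate

$$\mu=\mu_i,\quad \mu'=\mu_{i+1},\quad Z=Z_i,\quad Z'=Z_{i+1},\quad \bar\Delta=E[\Delta_k\mid Z],\quad \bar\Delta'=E[\Delta_k\mid Z'].$$

By (2), $E\|\bar\Delta'-\bar\Delta\|\le Kh\sqrt{\mathcal E_i}$.

For random vectors $U,U'$, define

$$\mathcal W(U,U')=E\,W_1\big(\mathcal L(U\mid Z),\mathcal L(U'\mid Z)\big).$$

This satisfies the triangle inequality and is at most $E\|U-U'\|$. Steps 2–4 show that $x_k$ is nearly Gaussian given $Z$.

**Step 2: conditional entropy.** Choose $Y_0$ with $E\|Y_0-x_k\|\le\eta D$ and $\mathrm{KL}(\mathcal L(Y_0)\|\gamma)\le H$. We can take it conditionally independent of $\beta$ given $x_0$.

Set $Y=Y_0$ if $\|Y_0-x_k\|\le D$, and $Y=x_0$ otherwise. Since $\|x_k-x_0\|\le D$,

$$\|Y-x_k\|\le\|Y_0-x_k\|,\qquad \|Y-x_0\|\le2D .$$

Let $p$ be the density of $Y_0$ with respect to $\gamma$. The density of $Y$ is at most $p+1$. Convexity gives $(p+1)\log(p+1)\le p\log p+(p+1)\log2$. Thus $\mathrm{KL}(\mathcal L(Y)\|\gamma)\le H+2$.

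Given $(x_0,Y)$, the law of $Z$ is $\mathcal N(\alpha x_0,\alpha\mu^2I)$, where $\alpha=1-\mu^2/s^2$. The chain rule and convexity give

$$\mathrm{KL}\big(\mathcal L(Y,Z)\|\mathcal L(x_0,Z)\big)\le H+2+\frac{\alpha E\|Y-x_0\|^2}{2\mu^2}\le H+2+\frac{2D^2}{\mu^2}.$$

The two joint laws have the same $Z$-marginal. Applying the chain rule in the other order and using (7), we obtain

$$E\,\mathrm{KL}\big(\mathcal L(Y\mid Z)\,\|\,\mathcal N(Z,\mu^2I)\big)\le\frac{5D^2}{2\mu^2}.\tag{9}$$

**Step 3: inserting fresh noise.** Let $\xi$ be a standard Gaussian independent of everything above, and put

$$R(y)=Z+(y-Z)\cos\eta+\mu\xi\sin\eta .$$

Lemma 3, applied conditionally on $Z$, together with (9) and Jensen's inequality, gives $\mathcal W(Y,R(Y))\le\sqrt5\,\eta D$. Since $R$ is $1$-Lipschitz,

$$\mathcal W(x_k,R(x_k))\le(2+\sqrt5)\eta D.\tag{10}$$

**Step 4: absorbing the fine scales.** Put $m_k=E[x_k\mid Z]=Z+\bar\Delta$, and define

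$$U=m_k+(x_0-Z)\cos\eta+\mu\xi\sin\eta,\qquad w=\Delta_k-\bar\Delta'.$$

Given $Z$, the law of $U$ is $\mathcal N(m_k,\mu^2I)$. Also,

$$R(x_k)-(U+w)=-(1-\cos\eta)\Delta_k+\bar\Delta'-\bar\Delta .$$

Therefore

$$\mathcal W(R(x_k),U+w)\le\eta^2D/2+Kh\sqrt{\mathcal E_i}.\tag{11}$$

Now condition on $(Z,Z')$ and write $x_0=Z'+\mu'\zeta$, with $\zeta$ standard Gaussian. As a function of $\zeta$, the vector $w$ is centred and $(\Lambda-1)\mu'$-Lipschitz, with second moment at most $D^2$.

Apply Lemma 6 with $a=\mu'\cos\eta$ and $v=\mu\sin\eta$, and then average over $Z'$ using (F1). Since $\mu'/\mu=\eta^2/\Lambda$,

$$\mathcal W(U+w,U)\le\frac{(\Lambda+1)\mu'D}{\mu\sin\eta}\le\frac{2\eta^2D}{\sin\eta}\le3\eta D.\tag{12}$$

Adding (10)–(12) shows that, for every $k\le K$,

$$E\,W_1\big(\mathcal L(x_k\mid Z),\mathcal N(m_k,\mu^2I)\big)\le\Omega_i:=8\eta D+Kh\sqrt{\mathcal E_i}.\tag{13}$$

**Step 5: the averaged dynamics.** Taking conditional expectations in (2) gives

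$$m_k=Z-\sum_{j<k}a_{kj}E[\nabla f(x_j)\mid Z].$$

Because $\nabla f$ is $L$-Lipschitz, (13) implies

$$E\big\|E[\nabla f(x_j)\mid Z]-\nabla f_\mu(m_j)\big\|\le L\Omega_i .$$

The conditional means thus follow the FO method for $f_\mu$ up to a small perturbation. For $E_k=\Omega_i+E\|m_k-x_k^\mu(Z)\|$, we get

$$E_k\le\Omega_i+hL\sum_{j<k}E_j .$$

Lemma 1 and (13) give $W_1(\pi_k,\pi_k^\mu)\le E_k\le\Lambda\Omega_i$. Averaging over $i$ and using (8) proves the lemma. ∎

### C.4 Proof of Theorem 2

By (7), Lemma 4 applies to each $\mu_i$. The choice of $B$ makes its second error term equal to $\varepsilon D/4$. Its first term is at most $\varepsilon D/4$, for all $i<J$, provided that

$$Kt\ge4096\,\Lambda^4\varepsilon^{-2}\log(8\Lambda/\varepsilon)\,(\Lambda/\eta^2)^{2J}\,d .$$

We have $\Lambda/\eta^2=324\Lambda^3/\varepsilon^2$ and $J\le325\Lambda^2/\varepsilon^2$. The right-hand side is therefore at most $Md$ for a suitable absolute constant $C$.

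Lemma 5 contributes at most $9\Lambda\eta D=\varepsilon D/2$ on average over $i$. Convexity of $W_1$ gives total error at most $\varepsilon D$. The method is rotation-equivariant and uses $2Kt\le2K+2Md$ evaluations. ∎

### C.5 Proof of Theorem 3

Rescale so that $s=1$. Since $\delta\le D$, we have

$$\ell\ge1,\qquad N+1\le e^\ell,\qquad (1+D)/\delta\le e^\ell .$$

Fix $k$ and an algorithm as in Definition 1. Draw $Q$ from Haar measure and put $Y=Qy$. By convexity, $W_1(\mathcal L(Y),\pi_k)\le\delta$.

**Step 1: the output lies in a uniformly random subspace.** Let $m=\min\{N+1,n\}$. We claim that $Y$ lies in the range of a uniformly distributed $n\times m$ matrix $V$ with orthonormal columns. If $m=n$, take $V=Q$.

Otherwise, condition on the algorithm's seed. Pad the run to exactly $N$ queries, and regard $y$ as query $N+1$. Apply Gram–Schmidt to the queries to obtain orthonormal vectors $v_1,\dots,v_m$. When a query lies in the previous span, choose the next vector by a fixed measurable rule.

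The first $i-1$ answers, and hence $v_i$, are functions of $Qv_1,\dots,Qv_{i-1}$. By induction and invariance of Haar measure, given these images, $Q$ is uniform among the orthogonal matrices that produce them. So $Qv_i$ is uniform on the unit sphere of their orthogonal complement. The matrix $V=[Qv_1,\dots,Qv_m]$ proves the claim.

We can now write $Y=\|Y\|V\hat a$. The unit vector $\hat a\in\mathbb R^m$ may depend on $V$ in an arbitrary way.

**Step 2: rounding the radius.** Set

$$r_0=\sqrt{n-1},\qquad b=D+1+\sqrt{2\ell},\qquad R=r_0+b,\qquad \mathcal I=[\max\{0,r_0-b\},R].$$

By (F2), $r_0\le E\|x_0\|\le r_0+1$. Since $\|\Delta_k\|\le D$, Gaussian concentration gives

$$E\operatorname{dist}(\|x_k\|,\mathcal I)\le E\big(\big|\|x_0\|-E\|x_0\|\big|-\sqrt{2\ell}\big)_+\le\sqrt{2\pi}\,e^{-\ell}\le3\delta .$$

Hence $E\operatorname{dist}(\|Y\|,\mathcal I)\le4\delta$.

Partition $\mathcal I$ into intervals $\mathcal I_1,\dots,\mathcal I_J$ with lengths in $[\delta/2,\delta]$. Then $\log J\le C\ell$. Let $r_j$ be the right endpoint of $\mathcal I_j$, and let $\hat\jmath$ index an interval nearest to $\|Y\|$. We obtain

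$$W_1\big(\mathcal L(r_{\hat\jmath}V\hat a),\pi_k\big)\le6\delta.\tag{14}$$

**Step 3: rounding the direction.** Moving $\hat a$ by $\eta$ moves the output by about $\eta\sqrt n$. We show that its law moves much less.

Fix a $1$-Lipschitz function $\varphi$, and put $F_j(a)=\varphi(r_jVa)$. For fixed unit vectors $a\ne a'$, the vectors $a_\pm=(a\pm a')/2$ are orthogonal. Given $Va_+$, the vector $Va_-$ is uniform on the sphere of radius $\|a_-\|$ in $(Va_+)^\perp$. The difference $F_j(a)-F_j(a')$ is an odd, $2R$-Lipschitz function of $Va_-$. By (F5),

$$P\big(|F_j(a)-F_j(a')|\ge v\big)\le2\exp\Big(-\frac{cnv^2}{R^2\|a-a'\|^2}\Big).$$

For $\eta\le1$, choose $\eta2^{-i}$-nets $\mathcal A_i$ of the unit sphere with $|\mathcal A_i|\le(3\cdot2^i/\eta)^m$. Let $p_i$ be measurable nearest-point maps. These choices do not depend on $\varphi$. We have

$$F_j(a)-F_j(p_0a)=\sum_{i\ge0}\big[F_j(p_{i+1}a)-F_j(p_ia)\big].$$

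At level $i$ there are at most $J|\mathcal A_i||\mathcal A_{i+1}|$ different increments, each between points at distance at most $2\eta2^{-i}$. Summing the maximal inequality in (F5) over the levels gives

$$E\sup_{j,a}|F_j(a)-F_j(p_0a)|\le\frac{CR}{\sqrt n}\,\eta\sqrt{m\log(3/\eta)+\ell}.\tag{15}$$

Here $R/\sqrt n\le1+b\le\delta e^{3\ell}$ and $m\le e^\ell$. Taking $\eta=e^{-C_1\ell}$, with a large absolute constant $C_1$, makes (15) at most $\delta$. This holds for every $\varphi$, so (F1) and (14) yield

$$W_1\big(\mathcal L(r_{\hat\jmath}Vp_0\hat a),\pi_k\big)\le7\delta .$$

**Step 4: a bound on the density.** Let $\chi$ be the law of $\|x_0\|$. Independently of everything above, draw $\varrho_j$ from $\chi$ conditioned on $\mathcal I_j$, for each $j$. Put

$$\pi=\mathcal L(\varrho_{\hat\jmath}Vp_0\hat a).$$

Then $W_1(\pi,\pi_k)\le8\delta$.

For fixed $j$ and $a$, the law of $\varrho_jVa$ is $\gamma$ conditioned on the shell $\{\|x\|\in\mathcal I_j\}$. These shells are disjoint. For every Borel set $A$, a union bound gives

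$$\pi(A)\le\sum_{a\in\mathcal A_0}\sum_jP(\varrho_jVa\in A)\le\frac{|\mathcal A_0|}{\min_j\chi(\mathcal I_j)}\,\gamma(A).$$

Consequently,

$$\mathrm{KL}(\pi\|\gamma)\le Cm\ell+\max_j\log\frac1{\chi(\mathcal I_j)}.\tag{16}$$

The density $q(r)\propto r^{n-1}e^{-r^2/2}$ of $\chi$ has its mode at $r_0$. Its variance is at most $1$, so Chebyshev's inequality gives $q(r_0)\ge3/16$. With $u=r/r_0$,

$$\log\frac{q(r_0)}{q(r)}=\frac{(r-r_0)^2}{2}+r_0^2(u-1-\log u).$$

On the upper half of any $\mathcal I_j$, we have $r\ge\delta/4$ and $|r-r_0|\le b$. If $u\ge1/2$, then $u-1-\log u\le2(u-1)^2$, and the last term is at most $2b^2$. If $u<1/2$, then $r_0\le2b$, and that term is at most $4b^2\log(8b/\delta)$.

The upper half has length at least $\delta/4$. Therefore

$$\log\frac1{\chi(\mathcal I_j)}\le Cb^2\ell\le C(D^2+\ell)\ell .$$

Substituting in (16) proves part (i), since $k$ was arbitrary.

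**Step 5: distance from rotation invariance.** Let $\bar\varphi(r)$ be the average of $\varphi$ over the sphere of radius $r$. Use (15) with $\eta=1$, and apply (F5) to the variables $F_j(a)-\bar\varphi(r_j)$ for $a\in\mathcal A_0$. This gives

$$E\sup_{j,a}|F_j(a)-\bar\varphi(r_j)|\le CR\sqrt{(N+\ell)/n}.$$

Let $U$ be an independent uniform unit vector. The law of $r_{\hat\jmath}U$ is rotation-invariant, and $E\varphi(r_{\hat\jmath}U)=E\bar\varphi(r_{\hat\jmath})$. By (F1) and (14),

$$\kappa\le6\delta+CR\sqrt{(N+\ell)/n}.$$

If $\ell\le n$, then $R^2/n\le C(1+D^2/n)$, and part (ii) follows from $\kappa\ge12\delta$.

If $\ell>n$, use $\kappa\le W_1(\pi_k,\gamma)\le D$. It gives $\kappa^2/(1+D^2/n)\le n<\ell$, so part (ii) holds again. ∎

### C.6 Proof of Theorem 4

Theorem 2 with $\varepsilon=\delta/D$ gives the upper bound.

With the stated parameters fixed, Theorem 3(i) gives

$$H_{8\delta}\le C_*(N_\delta+1)\log(N_\delta+2).$$

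If $N_\delta\le H_{8\delta}$, bound the logarithm by $\log(2+H_{8\delta})$. Otherwise the lower bound is immediate for $C_*\ge2$.

The lower bound shows that (a) implies (b). Theorem 2, with a common value of $d$ for the family, shows that (b) implies (c). Finally, (c) implies (a) because the ZO counterpart is rotation-equivariant and uses $2Kt$ evaluations. ∎

## Appendix D. Details of the examples

**Proof of Proposition 1.** Let $\mu=\min\{s,\delta/F_0\}$. Write $x_0=Z+\mu\zeta$ with independent Gaussian terms, and put $\bar\Delta=E[\Delta_k\mid Z]$. By (F2),

$$E\|x_k-(x_0+\bar\Delta)\|\le\mu F_0\le\delta .$$

Given $Z$, the laws of $x_0+\bar\Delta$ and $x_0$ are Gaussians with covariance $\mu^2I$, and their means differ by at most $D$. Joint convexity gives $\mathrm{KL}(\mathcal L(x_0+\bar\Delta)\|\gamma)\le D^2/(2\mu^2)$, which is the first claim.

For the second claim, differentiate (2) to obtain $\nabla\Delta_k=-\sum_{j<k}a_{kj}\nabla^2f(x_j)\nabla x_j$. Lemma 1 gives $\|\nabla x_j\|\le\Lambda$, so $\|\nabla\Delta_k\|_F\le Kh\Lambda F$. ∎

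**Proof of Proposition 2.** The coordinates evolve independently.

*(i)* In each of the first $m$ coordinates, the variable $u=\sqrt m\,x^{(i)}$ evolves by $u\mapsto u-\psi'(u)$. This map sends each interval between consecutive integers onto itself in three linear pieces, with slopes $3,-3,3$. The new density at a point is therefore the average of the old density at three points of the same interval.

It follows that, on each cell of length $m^{-1/2}$, the density $p_k$ of $x_k^{(i)}$ stays between the infimum and supremum of the standard normal density $p_0$ on that cell. Thus

$$|\log(p_k(y)/p_0(y))|\le(|y|+1)/\sqrt m,$$

and so

$$\mathrm{KL}(p_k\|p_0)\le\int(p_k/p_0-1)^2p_0\le C/m .$$

The first $m$ coordinates contribute at most $C$ to the entropy in total. The law of the last coordinate does not depend on $m$ or $n$. After convolution with $\mathcal N(0,\delta^2)$, its entropy is bounded in terms of $K$ and $\delta$. The other coordinates do not move.

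Hence $H_\delta$ is bounded uniformly in $m$ and $n$, for every $\delta>0$. Theorem 4 gives the claim.

*(ii)* The Jacobian of $\Delta_k$ has rank at most $m+1$ and norm at most $\Lambda$. Proposition 1 and Theorem 4 give $N_\delta=O(m)$.

For the lower bound, let $\varphi(x)=m^{-1}\sum_{i\le m}\psi(\sqrt m\,x^{(i)})$. This function is $1$-Lipschitz and has a $4$-Lipschitz gradient. The descent lemma with $h=1/4$ gives

$$E\varphi(x_0)-E\varphi(x_1)\ge\frac18E\,\psi'\big(\sqrt m\,x_0^{(1)}\big)^2\ \longrightarrow\ \frac18\int_0^1\psi'(u)^2\,du=\frac1{54}\qquad(m\to\infty).$$

For large $m$, every law $\pi$ with $W_1(\pi,\pi_1)\le1/120$ therefore satisfies $E_\gamma\varphi-E_\pi\varphi\ge1/120$.

Under $\gamma$, the function $\varphi$ is an average of $m$ independent variables, each with range of length at most $1$. Hoeffding's lemma and (F4) give

$$E_\gamma\varphi-E_\pi\varphi\le\sqrt{\mathrm{KL}(\pi\|\gamma)/(2m)} .$$

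Hence $H_{8\delta}\ge H_{1/120}\ge m/7200$. Theorem 4 now gives $N_\delta=\Omega(m/\log m)$. ∎
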